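# Self-Imitation Makes Policy Gradient Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-imitation learning adds to the policy gradient a biased off-policy term, which imitates replayed actions that beat the current policy. We show that this term removes the spurious optima of policy optimization with function approximation. For log-linear policies in a discounted MDP, every stationary point of a suitably weighted joint objective is near-optimal, and gradient ascent finds such a policy in polynomial time from any initialization. The features only need to *rank* the actions, and the replay data only need to cover one optimal policy. The number of iterations does not depend on the number of states, the dimension or the Fisher matrix. We also prove polynomial convergence for two versions of the usual stop-gradient update. Finally, we show that the threshold of self-imitation is necessary: log-barriers, exponential weights and signed advantages all leave traps, even with linear rewards.

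## 1 Introduction

Policy gradient methods are a basic tool of reinforcement learning (RL), but the unbiased gradient can be a poor guide to the optimal policy. With a tabular softmax policy, it may need exponential time [1]. A log-barrier repairs this in the tabular case [2]. With function approximation, gradient ascent can converge to a suboptimal action in a bandit whose rewards are exactly linear in the features [3, 4]. Known global guarantees rely on additional structure, such as a uniformly non-degenerate Fisher matrix [5, 6] or conditions on the angles between the features of a bandit [3, 4].

Self-imitation learning (SIL) [7] biases the gradient on purpose. It raises the log-likelihood of a replayed action whenever a lower bound on that action's optimal value exceeds the value of the current policy. No importance ratios are used. Tang [8] generalized the lower bound so that it bootstraps from the current policy, and analyzed related evaluation operators. That work leaves open how the joint actor-critic and SIL objective behaves. It ends by asking which biases help policy optimization.

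**Main idea.** We answer both questions for the actor. The policy gradient vanishes when good actions are improbable. The imitation term does not vanish there, but it can move probability from an excellent action to a merely good one. We show that the policy gradient always compensates for this error.

- **Gradient domination.** In Section 3, we bound the suboptimality of any differentiable policy by the norm of the joint update, assuming only ranking and coverage.
- **Global convergence.** In Section 4, we prove our main result: the joint objective has no spurious stationary points and can be optimized in polynomial time. We then treat the stop-gradient update.
- **Necessity.** In Section 5, we characterize the imitation weights that leave no traps.

## 2 Background

Consider an MDP with a finite state space of any size, a finite action set $\mathcal A$, transitions $p$ and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$ and $\Lambda=\log|\mathcal A|+2$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

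A policy $\pi_\theta$ has values $V_\theta,Q_\theta$, advantage $A_\theta=Q_\theta-V_\theta$ and log-loss $\ell_\theta=-\log\pi_\theta$. For a start distribution $\nu$, its suboptimality is
$$\mathrm{Sub}(\theta)=\mathbb E_{x\sim\nu}[V^{\pi^*}(x)-V_\theta(x)].$$
The policy is *log-linear* if $\pi_\theta(a\mid x)\propto\exp(\theta^\top\phi(x,a))$ with $\|\phi(x,a)\|\le1$. Vector norms are Euclidean.

### 2.1 Self-imitation learning

The replay distribution $\mathcal D(x,a)$ is the normalized discounted occupancy of an arbitrary mixture of behavior policies, started from arbitrary states. Its state marginal $\rho$ therefore satisfies
$$\gamma\,\mathbb E_{\mathcal D}[p(y\mid x,a)]\le\rho(y)\quad\text{for all }y.\tag{1}$$
As in restart-based analyses [2, 9], rollouts may begin at replayed states. The base objective is $J(\theta)=\mathbb E_\rho[V_\theta(x)]$.

Generalized SIL [8] weights $\nabla\log\pi_\theta(a\mid x)$ by the positive part of an $n$-step lower bound minus $V_\theta(x)$. We take $n=1$ and bootstrap with $V_\theta$, so the lower bound equals $Q_\theta(x,a)$. The joint update is
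$$h(\theta)=\nabla J(\theta)+\eta\,\mathbb E_{\mathcal D}\big[[A_\theta(x,a)]_+\nabla\log\pi_\theta(a\mid x)\big].\tag{2}$$
We call it the *stop-gradient* update, because the weight $[A_\theta]_+$ is not differentiated.

### 2.2 Ranking and coverage

A score $s:\mathcal A\to\mathbb R$ *ranks* $q:\mathcal A\to\mathbb R$ if
$$q(a)>q(b)\quad\Longrightarrow\quad s(a)-s(b)\ge q(a)-q(b).$$
We use two assumptions, with constants $B,C\ge1$.

**(A.1) Ranking.** For every $\theta$ there is $u_\theta$ with $\|u_\theta\|\le B$ such that $u_\theta^\top\nabla\log\pi_\theta(\cdot\mid x)$ ranks $Q_\theta(x,\cdot)$ at every $x$.

**(A.2) Coverage.** The normalized discounted state-action occupancy of $\pi^*$ from $\nu$ is at most $C\mathcal D$.

For log-linear policies, (A.1) says that $u_\theta^\top\phi(x,\cdot)$ ranks $Q_\theta(x,\cdot)$. It is a quantitative MDP version of the order preservation of Mei et al. [3]. It holds whenever
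$$Q_\theta(x,a)=f_{\theta,x}\big(u_\theta^\top\phi(x,a)\big)$$
for non-decreasing 1-Lipschitz links $f_{\theta,x}$. The links are unknown and may differ at every state and for every policy.

This covers tabular MDPs, linear MDPs and linearly realizable $Q^\pi$. It also covers values that are far from linear. For example, let action $a$ succeed with probability $f_x(u^\top\phi(x,a))$, and let failure end the episode without reward. After a success, the reward and next state may depend arbitrarily on $x$.

## 3 Gradient Domination with Self-Imitation

Our results start from an inequality at a single state.

**Lemma 1.** (proof in Appendix A) *Let $s$ rank $q$, let $\pi$ be a distribution on $\mathcal A$, and put $A=q-\mathbb E_\pi q$. Then $\mathrm{Cov}_\pi(q,s)\ge\mathrm{Var}_\pi(q)$. Moreover, for every action $a$ and every $0\le w\le[A(a)]_+$,*
$$\mathrm{Cov}_\pi(q,s)+w\,\big(s(a)-\mathbb E_\pi s\big)\ \ge\ w\,A(a).\tag{3}$$

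The covariance is the progress of the policy gradient in the ranking direction. Its non-negativity was used in [3], but it can be arbitrarily small. The second term is the progress of imitation, and it can be negative. Their sum has a lower bound with no factor $\pi(a)$.

**Theorem 1.** (proof in Appendix A) *Let $\pi_\theta$ be any differentiable family of positive policies satisfying (A.1) and (A.2). For all $\theta$ and $\eta\in(0,1]$,*
$$\mathrm{Sub}(\theta)\le H\sqrt{BC\,\|h(\theta)\|/\eta}.$$

Thus the update is never small at a poor policy, however deterministic that policy is. For neural policies, (A.1) is an ordinal weakening of compatible function approximation.

Theorem 1 does not yet give convergence. The field $h$ need not be a gradient, it need not increase $J$, and the direction $u_\theta$ moves with the policy.

## 4 Global Convergence with Self-Imitation

From now on policies are log-linear. Let $\Pi$ be the projection onto $\Theta=\{\|\theta\|\le R\}$. Fix $\varepsilon\in(0,1]$ and put $\zeta=\varepsilon^2/(4CH^2)$.

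*Projected ascent* along a vector field, with step size $\alpha$ and tolerance $\xi$, repeats the following steps.

1. Obtain an estimate $\hat h$ within distance $\xi/8$ of the field at $\theta$.
2. Set $\theta^+=\Pi(\theta+\alpha\hat h)$.
3. If $\|\theta^+-\theta\|\le\alpha\xi$, return $\theta$. Otherwise continue from $\theta^+$.

### 4.1 The joint objective

We round off the corner of the threshold. Let $g_\sigma(z)$ equal $0$ for $z\le0$, $z^2/(2\sigma)$ for $0\le z\le\sigma$, and $z-\sigma/2$ for $z\ge\sigma$. The joint objective is
$$F(\theta)=J(\theta)+\eta\,\mathbb E_{\mathcal D}\big[g_\sigma(A_\theta(x,a))\log\pi_\theta(a\mid x)\big].\tag{4}$$
Define $\mathrm{gap}(\theta)=\max_{\theta'\in\Theta}\langle\nabla F(\theta),\theta'-\theta\rangle$. The stationary points of $F$ on $\Theta$ are the zeros of this gap.

**Theorem 2 (main result).** (proof in Appendices B and C) *Assume (A.1) and (A.2). Set*
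$$R=36HB^2\Lambda^2/\zeta,\qquad \eta=1/(6R),\qquad\sigma=\sqrt\zeta .$$

- ***Landscape.*** *Every $\theta\in\Theta$ satisfies*
$$\mathrm{Sub}(\theta)\le\max\Big\{\varepsilon,\ 7H\sqrt{BC\,\mathrm{gap}(\theta)}\Big\}.$$
*In particular, every stationary point is $\varepsilon$-optimal.*
- ***Iterations.*** *From any point of $\Theta$, projected ascent along $\nabla F$, with $\alpha,\xi$ as in Appendix C, returns an $\varepsilon$-optimal policy within $O(H^4B^6\Lambda^4\zeta^{-9/2})$ iterations.*
- ***Samples.*** *With probability $0.99$, all the required estimates can be obtained from $\mathrm{poly}(H,B,C,\log|\mathcal A|,1/\varepsilon)$ rollouts. The behavior probabilities are not needed.*

The gradient of $F$ has the same form as Eqn. (2). Differentiating the weight only changes the distribution from which policy gradient rollouts restart, by a factor between $1/2$ and $3/2$ at each state. The proof exploits the fact that Lemma 1 holds state by state, so it survives this reweighting.

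Appendix B also gives the landscape bound when (A.1) holds only approximately. We have not optimized the exponents.

### 4.2 The stop-gradient update

**Current critic.** SIL was formulated for maximum-entropy RL [7, 8]. With entropy coefficient $c$, define
$$V_\theta^{\rm ent}(x)=\mathbb E\sum_{t\ge0}\gamma^t\big(r_t+c\,\ell_\theta(x_t,a_t)\big),\qquad Q_\theta^{\rm ent}(x,a)=\mathbb E\big[r_0+\gamma V_\theta^{\rm ent}(x_1)\big].$$
Let $h^{\rm ent}$ be Eqn. (2) with these values in place of $V_\theta,Q_\theta$.

**Target critic.** Alternatively, proceed in epochs. Each epoch freezes $q=Q_\theta$ at its initial parameter and makes $N$ updates. An update draws $(x,a)\sim\mathcal D$ and $b\sim\pi_\theta(\cdot\mid x)$, puts $A=q-\mathbb E_{\pi_\theta}q$, and sets
$$\theta\leftarrow\Pi\Big(\theta+\alpha A(x,b)\nabla\log\pi_\theta(b\mid x)+\tfrac\alpha4[A(x,a)]_+\nabla\log\pi_\theta(a\mid x)\Big).\tag{5}$$
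The epoch outputs one of its $N$ pre-update parameters, chosen uniformly at random.

**Theorem 3.** (proof in Appendix D) *The following hold from any initial point in $\Theta$.*

- ***Current critic.*** *Let $c=\varepsilon/(2H\Lambda)$, $R=B/c$ and $\eta=\zeta/(10^4HB^2R^2)$. Assume (A.2), and assume $Q^{\rm ent}_\theta(x,a)=u_\theta^\top\phi(x,a)+b_\theta(x)$ with $\|u_\theta\|\le B$ for all $\theta\in\Theta$. Then projected ascent along $h^{\rm ent}$ returns an $\varepsilon$-optimal policy. The numbers of iterations and rollouts are polynomial, as in Theorem 2.*
- ***Target critic.*** *Assume (A.1). Assume also that, starting from $\nu$, the law of $(x_t,a_t)$ is at most $C\mathcal D$ for every $t$ and every possibly non-stationary policy. With $R=\Lambda\sqrt N$ and $\alpha=R/(16B)$, the output of $K$ epochs satisfies*
$$\mathbb E\,\mathrm{Sub}\le\gamma^K+18H^2B\sqrt{C/N}.$$

In a contextual bandit the critic never changes, so Eqn. (5) is a stochastic version of Eqn. (2) itself. Given exact advantages, it reaches error $18B\sqrt{C/N}$ under order preservation and coverage. The extra feature conditions that the plain gradient needs [3, 4] disappear.

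## 5 Which Biases Are Beneficial

One might suspect that any term keeping the policy away from determinism would work as well. To test this, consider bandits, with one state and $\gamma=0$. Let $w:[-1,1]\to\mathbb R$ be Lipschitz and positive on $(0,1]$. Consider the flow
$$\dot\theta=\nabla J(\theta)+\lambda\,\mathbb E_{\mathcal D}\big[w(A_\theta(a))\nabla\log\pi_\theta(a)\big].\tag{6}$$
Call $w$ *trap-free* if the following holds on every bandit with (A.1) and fully supported $\mathcal D$. For all sufficiently small $\lambda>0$, the time average of $\mathrm{Sub}$ tends to zero from every initial point.

**Theorem 4.** (proof in Appendix E)

- ***Characterization.*** *The weight $w$ is trap-free if and only if $w=0$ on $[-1,0]$. The counterexamples have at most four actions, two features and rewards affine in the features.*
- ***Standard regularizers.*** *There is one such bandit on which each of the following has a local maximum with suboptimality bounded away from zero: $J$ on every sufficiently large ball, $J$ with any sufficiently small log-barrier, and $J$ with any sufficiently small weight decay.*

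We discuss four cases.

- **Log-barrier and exponential weights.** The choices $w=1$ and $w(z)=e^z$ [10] both fail. In particular, the tabular guarantee for the log-barrier [2] does not extend to linear features.
- **No threshold.** The uncorrected update $w(z)=z$ fails.
- **Single-sample thresholds.** With additive zero-mean noise $Z\not\equiv0$, the effective weight is $\mathbb E[z+Z]_+$. It is positive at some $z<0$, so it fails. The double-sample issue noted in [8] can therefore destroy global convergence even at small weights. This is why we average rollouts before thresholding.
- **Entropy alone.** Without the imitation term, the first method of Theorem 3 needs $e^{\Omega(1/\varepsilon)}$ steps of bounded size from some points of $\Theta$ (Appendix E).

## 6 Further Discussions on Related Work

**Global convergence of policy gradients.** The closest results are the ordering conditions of [3, 4]. They concern bandits and need additional feature geometry. Theorem 2 handles MDPs, needs no such geometry and has a uniform polynomial bound. Gradient domination for general parameterizations is usually derived from Fisher non-degeneracy [5, 6], which fails for nearly deterministic softmax policies. Chen, Šiška and Szpruch [11] establish linear convergence of entropy-regularized softmax gradients beyond the tabular case. The last remark of Section 5 shows that entropy alone cannot give our uniform bounds.

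Natural policy gradient has polynomial guarantees when values can be approximated by regression [2], but its regression form can fail under ranking alone [3, Example 3]. Conservative and classification-based policy iteration [9, 12] can exploit rankings by calling a supervised learner. We therefore do not claim that these MDPs were previously unlearnable. Our contribution is that first-order ascent on a single objective solves them. The target-critic proof combines Lemma 1 with a perceptron argument, as in coactive learning [13], and the error recursion of [12].

**Learning from positive advantages.** Updating only toward better actions goes back at least to CACLA [14]. Laroche and Tachet des Combes [15] study imitation of the greedy action and prove convergence for a modified tabular rule. Mei and Osband [16] show that gating negative advantages speeds up escape from corners of the simplex. The harm caused by negative off-policy weights is known [17, 18], and the negative-weight case of Theorem 4 is a version of it. Recent work on multi-step lower bounds [19, 20] concerns the critic and is complementary.

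## 7 Conclusion

Self-imitation turns policy optimization into a problem without spurious stationary points, whenever the features rank the actions and the replay data cover an optimal policy. Among advantage weightings, the threshold is what makes this possible.

Our analysis assumes restarts, uses the one-step lower bound, and does not include SIL's additional value loss. For the stop-gradient update with a current critic and only (A.1), we prove gradient domination, but convergence in general MDPs remains open.

## References

[1] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

[2] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

[3] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

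[4] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.

[5] Y. Liu, K. Zhang, T. Başar, W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020.

[6] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

[7] J. Oh, Y. Guo, S. Singh, H. Lee. Self-imitation learning. *ICML*, 2018.

[8] Y. Tang. Self-imitation learning via generalized lower bound Q-learning. *NeurIPS*, 2020.

[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] X. B. Peng, A. Kumar, G. Zhang, S. Levine. Advantage-weighted regression. arXiv preprint, 2019.

[11] Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.

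[12] A. Lazaric, M. Ghavamzadeh, R. Munos. Analysis of classification-based policy iteration algorithms. *JMLR*, 2016.

[13] P. Shivaswamy, T. Joachims. Coactive learning. *JAIR*, 2015.

[14] H. van Hasselt, M. Wiering. Reinforcement learning in continuous action spaces. *ADPRL*, 2007.

[15] R. Laroche, R. Tachet des Combes. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. *AISTATS*, 2022.

[16] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908.

[17] C. Arnal et al. Asymmetric REINFORCE for off-policy reinforcement learning. arXiv preprint, 2025.

[18] Y. Huo et al. Breaking the curse of repulsion: remoteness-aware control of negative off-policy updates. arXiv:2602.10430.

[19] Y. Wang et al. Highway reinforcement learning. arXiv:2405.18289.

[20] A. Abraham, L. X. Shi, C. Finn. Long-horizon Q-learning: accurate value learning via n-step inequalities. arXiv:2605.05812.

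## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** For independent $b,b'\sim\pi$, ranking gives
$$\mathrm{Cov}_\pi(q,s)=\tfrac12\mathbb E\big[(q(b)-q(b'))(s(b)-s(b'))\big]\ge\tfrac12\mathbb E\big[(q(b)-q(b'))^2\big]=\mathrm{Var}_\pi(q).$$
This also proves Eqn. (3) when $A(a)\le0$, since then $w=0$.

Suppose $A(a)>0$, and let $s_0=\min\{s(b):A(b)>0\}$. Ranking implies $s(b)\le s_0$ whenever $A(b)\le0$. Hence every term in
$$\mathrm{Cov}_\pi(q,s)=\mathbb E_{b\sim\pi}\big[A(b)(s(b)-s_0)\big]$$
is non-negative. If $s(b)>s(a)$, then $A(b)\ge A(a)\ge w$ and $s(b)-s_0\ge s(b)-s(a)$. Keeping only these terms gives $\mathrm{Cov}_\pi(q,s)\ge w\,\mathbb E[s(b)-s(a)]_+$. The left side of Eqn. (3) is therefore at least
$$w\,\mathbb E[s(a)-s(b)]_+\ \ge\ w\,\mathbb E[q(a)-q(b)]_+\ \ge\ wA(a).\qquad\square$$

**Two standard identities.** For a measure $\omega$ on states, let $d_\omega$ be the unnormalized discounted state occupancy of $\pi_\theta$ started from $\omega$. Then $d_\omega\ge\omega$, and its mass is $H$ times that of $\omega$. The policy gradient theorem states that
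$$\sum_x\omega(x)\nabla V_\theta(x)=\sum_xd_\omega(x)\,\mathrm{Cov}_{\pi_\theta(\cdot\mid x)}(Q_\theta,\nabla\log\pi_\theta).\tag{7}$$
Put $M(\theta)=\mathbb E_{\mathcal D}\big[[A_\theta]_+^2\big]$, and let $d^*$ be the normalized occupancy in (A.2). The performance difference identity [9] and Cauchy–Schwarz give
$$\mathrm{Sub}(\theta)=H\,\mathbb E_{d^*}[A_\theta]\le H\sqrt{CM(\theta)}.\tag{8}$$

**Proof of Theorem 1.** Let $s=u_\theta^\top\nabla\log\pi_\theta$, which has mean zero under $\pi_\theta$. Let $\chi(x)=\mathrm{Cov}_{\pi_\theta(\cdot\mid x)}(Q_\theta,s)\ge0$. Since $d_\rho\ge\eta\rho$, Eqns. (7) and (3) give
$$B\|h\|\ge\langle h,u_\theta\rangle\ge\eta\,\mathbb E_{\mathcal D}\big[\chi(x)+[A_\theta]_+\,s(x,a)\big]\ge\eta M(\theta).$$
Apply Eqn. (8). $\square$

## Appendix B. Proof of Theorem 2: Landscape

For log-linear policies, $\nabla\log\pi_\theta=\phi-\mathbb E_{\pi_\theta}\phi$. If $\theta\in\Theta$ and $R\ge\Lambda$, then
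$$0\le\ell_\theta\le2R+\log|\mathcal A|\le3R.$$
For any distribution $\pi$ on $\mathcal A$, the actions with $\pi(b)<e^{-t}/|\mathcal A|$ have total probability at most $e^{-t}$. Its log-loss is thus stochastically dominated by $\log|\mathcal A|$ plus a standard exponential variable. Hence
$$\mathbb E_\pi\ell\le(\mathbb E_\pi\ell^2)^{1/2}\le\Lambda.\tag{9}$$

The direction $u_\theta$ may point out of $\Theta$. The next lemma replaces it with a feasible direction.

**Lemma 2.** *Suppose $u^\top\phi(x,\cdot)$ ranks $q(x,\cdot)$ at every state. Let $A=q-\mathbb E_{\pi_\theta}q$ and $0\le w\le[A]_+$. Let $m\ge4\eta\rho$ be a state measure of mass $|m|$, and put*
$$f=\sum_xm(x)\,\mathrm{Cov}_{\pi_\theta(\cdot\mid x)}(q,\phi)+\eta\,\mathbb E_{\mathcal D}[w\nabla\log\pi_\theta].$$
*Then for every $\theta$ and $\kappa>0$,*
$$\langle f,\kappa u-\theta\rangle\ge\frac\kappa4\sum_xm(x)\mathrm{Var}_{\pi_\theta(\cdot\mid x)}(q)+\eta\,\mathbb E_{\mathcal D}[w(\kappa A-\Lambda)]-\frac{|m|\Lambda^2}{2\kappa}.$$

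*Proof.* Write $s=u^\top\phi$ and $\chi(x)=\mathrm{Cov}_{\pi_\theta(\cdot\mid x)}(q,s)$. Up to a function of $x$, we have $(\kappa u-\theta)^\top\phi=\kappa s+\ell_\theta$. By Lemma 1 and Eqn. (9),
$$\mathrm{Cov}(q,\kappa s+\ell_\theta)\ge\kappa\chi-\Lambda\sqrt\chi\ge\frac\kappa2\chi-\frac{\Lambda^2}{2\kappa}.$$
By Eqns. (3) and (9), and because $\ell_\theta\ge0$,
$$w\,(\kappa u-\theta)^\top\nabla\log\pi_\theta\ge\kappa w(s-\mathbb E_{\pi_\theta}s)-w\Lambda\ge w(\kappa A-\Lambda)-\kappa\chi.$$
Sum the first inequality against $m$ and the second against $\eta\mathcal D$. Then use $\eta\rho\le m/4$ and $\chi\ge\mathrm{Var}(q)$. $\square$

**The gradient of $F$.** Let $k=\eta\,g_\sigma'(A_\theta)\ell_\theta$, so that $0\le k\le3\eta R$. Since $\nabla A_\theta(x,a)=\gamma\sum_yp(y\mid x,a)\nabla V_\theta(y)-\nabla V_\theta(x)$, we have
$$\nabla F=\sum_y\tilde\rho(y)\nabla V_\theta(y)+\eta\,\mathbb E_{\mathcal D}[g_\sigma(A_\theta)\nabla\log\pi_\theta],\tag{10}$$
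where
$$\tilde\rho(y)=\rho(y)+\mathbb E_{\mathcal D}[k\,\mathbf 1\{x=y\}]-\gamma\,\mathbb E_{\mathcal D}[k\,p(y\mid x,a)].$$
By Eqn. (1), each of the two correction terms lies in $[0,3\eta R\rho(y)]$. Thus
$$|\tilde\rho-\rho|\le3\eta R\,\rho.\tag{11}$$

**The landscape bound.** With $\eta=1/(6R)$, we get $\rho/2\le\tilde\rho\le3\rho/2$. By Eqn. (7), $\nabla F$ has the form in Lemma 2 with
$$q=Q_\theta,\qquad w=g_\sigma(A_\theta),\qquad m=d_{\tilde\rho}\ge\rho/2\ge4\eta\rho,\qquad|m|\le3H/2.$$
Take $\kappa=R/B$. Then $\kappa u_\theta\in\Theta$ and $\eta\kappa=1/(6B)$.

Suppose $M=M(\theta)\ge\zeta$. Since $[z]_+-\sigma/2\le g_\sigma(z)\le[z]_+$ and $\sigma=\sqrt\zeta$,
$$\mathbb E_{\mathcal D}[wA_\theta]\ge M-\tfrac\sigma2\sqrt M\ge\tfrac M2,\qquad\mathbb E_{\mathcal D}[w]\le\sqrt M\le M/\sqrt\zeta.$$
Lemma 2 with $\kappa=36HB\Lambda^2/\zeta$ now gives
$$\mathrm{gap}(\theta)\ge\frac M{6B}\Big(\frac12-\frac\Lambda{\kappa\sqrt\zeta}\Big)-\frac{3H\Lambda^2}{4\kappa}\ge\frac M{24B}-\frac\zeta{48B}\ge\frac M{48B}.$$
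In all cases, therefore,
$$M(\theta)\le\max\{\zeta,\ 48B\,\mathrm{gap}(\theta)\}.\tag{12}$$
Eqn. (8) proves the first claim of Theorem 2. $\square$

**Approximate ranking.** Suppose the features only rank some $q$ with $\|q-Q_\theta\|_\infty\le\delta$. Replacing $Q_\theta$ by $q$ in the vector of Lemma 2, with $m$ fixed, moves that vector by at most $\frac32H\delta+4\eta\delta\le2H\delta$. It changes $\sqrt M$ by at most $2\delta$. The same argument gives
$$\mathrm{Sub}(\theta)\le\max\Big\{\tfrac\varepsilon2,\ 7H\sqrt{BC(\mathrm{gap}(\theta)+4RH\delta)}\Big\}+2H\sqrt C\,\delta.$$

## Appendix C. Proof of Theorem 2: Iterations and Samples

**Smoothness.** We have $\|\nabla\log\pi_\theta\|\le2$ and $\|\nabla^2\log\pi_\theta\|\le1$. The score $S_t$ of a trajectory through time $t$ thus satisfies $\|S_t\|\le2(t+1)$ and $\|\nabla S_t\|\le t+1$. It follows that
$$\|\nabla\mathbb Er_t\|\le2(t+1)/H,\qquad\|\nabla^2\mathbb Er_t\|\le5(t+1)^2/H.$$
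Summing against $\gamma^t$ shows that $V_\theta$ and $Q_\theta$ have gradients $O(H)$ and Hessians $O(H^2)$.

The same bounds hold for entropy-regularized values when $c\Lambda\le1/H$. Indeed, $\ell_\theta$ has conditional mean at most $\Lambda$, gradient at most $2$ and Hessian at most $1$.

Suppose $3\eta R\le1/2$ and $\sigma\le1$. Since $0\le g'_\sigma\le1$ and $g_\sigma'$ is $1/\sigma$-Lipschitz, the product rule shows that $\nabla F$ is $L_F$-Lipschitz on $\Theta$, with $L_F=c_0H^2/\sigma$ for a universal constant $c_0$. Set $\alpha=1/L_F$. The estimates $\hat h$ have norm $O(H)$, so enlarging $c_0$ ensures $\alpha\|\hat h\|\le R$.

**One step.** Let $f$ be the field being estimated, and let $G=(\theta^+-\theta)/\alpha$. The projection satisfies
$$\langle\hat h-G,\theta'-\theta^+\rangle\le0\quad\text{for all }\theta'\in\Theta.$$
Hence $\langle\hat h,\theta'-\theta\rangle\le(2R+\alpha\|\hat h\|)\|G\|$. Including the estimation error,
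$$\langle f,\theta'-\theta\rangle\le3R\|G\|+R\xi/4\le4R\max\{\|G\|,\xi\}.\tag{13}$$
The choice $\theta'=\theta$ gives $\langle\hat h,G\rangle\ge\|G\|^2$. By smoothness,
$$F(\theta^+)-F(\theta)\ge\alpha\|G\|\big(\tfrac12\|G\|-\|\nabla F-\hat h\|\big).\tag{14}$$

**Iterations.** Take $f=\nabla F$ and $\xi=\zeta/(192BR)$. On termination, Eqns. (12) and (13) give $M\le\zeta$, so the policy is $\varepsilon$-optimal. Each earlier step increases $F$ by at least $3\alpha\xi^2/8$. Since $-1/2\le F\le1$, there are at most
$$4L_F/\xi^2=O(H^4B^6\Lambda^4\zeta^{-9/2})$$
such steps.

**Samples.** Rewrite Eqn. (10) as
$$\nabla F=\mathbb E_{\mathcal D}\big[(1+k)\nabla V_\theta(x)-k\nabla Q_\theta(x,a)+\eta g_\sigma(A_\theta)\nabla\log\pi_\theta\big].$$
Stop a rollout at an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Then $Hr_\tau$ is an unbiased value estimate with second moment $O(1)$. Also, $Hr_\tau S_\tau$ is an unbiased gradient estimate with second moment $O(H^2)$. A forced first action is omitted from the score.

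Draw $n_1$ pairs from $\mathcal D$. For each pair, estimate $V_\theta$ and $Q_\theta$ from $n_2$ rollouts each, and substitute their difference into $g_\sigma$ and $k$. Use fresh rollouts for the two gradients, and average over the pairs.

By the Lipschitz bounds on $g_\sigma$ and $g'_\sigma$, the bias is $O(H/(\sigma\sqrt{n_2}))$. The variance is $O(H^2/n_1)$. Markov's inequality and a union bound over the iterations show that polynomial $n_1,n_2$ make every error at most $\xi/8$, with probability $0.99$. $\square$

## Appendix D. Proof of Theorem 3

**Current critic.** In this part, $V,Q,A=Q-V,M$ and $F$ use entropy-regularized values. The telescoping identity behind Eqn. (8) holds for any value function. The entropy adds at most $cH\Lambda=\varepsilon/2$ to a value, so
$$\mathrm{Sub}(\theta)\le H\sqrt{CM}+\varepsilon/2.$$
It suffices to reach $M\le\zeta$.

Let $\tilde A=A+c\ell_\theta$. Then $\tilde A\ge A$ and $\mathbb E_{\pi_\theta}\tilde A=0$. Differentiating the regularized Bellman equation gives Eqn. (7) with $\tilde A$ in place of $Q_\theta$. Define
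$$W=\sum_xd_\rho(x)\,\mathbb E_{\pi_\theta(\cdot\mid x)}[\tilde A^2].$$
The point $u_\theta/c$ lies in $\Theta$. By realizability, $(u_\theta/c-\theta)^\top\nabla\log\pi_\theta=\tilde A/c$. Therefore
$$c\,\langle h^{\rm ent},u_\theta/c-\theta\rangle=W+\eta\,\mathbb E_{\mathcal D}\big[[A]_+\tilde A\big]\ge W+\eta M.$$
Since $cR=B$, Eqn. (13) yields
$$W+\eta M\le4B\max\{\|G\|,\xi\}.\tag{15}$$
Set $\xi=\eta\zeta/(4B)$. Then $M\le\zeta$ on termination.

To prove termination, we use $F$ as a potential, with $\sigma=\zeta/(32B)$ and $\alpha=1/L_F$. Because $\|\phi\|\le1$, Cauchy–Schwarz gives $\sum_x\rho(x)\|\nabla V(x)\|\le\sqrt{HW}$. By Eqns. (10) and (11),
$$\|\nabla F-h^{\rm ent}\|\le3\eta R\sqrt{HW}+\eta\sigma.$$
Before termination, $\|G\|>\xi$, and Eqn. (15) gives $W\le4B\|G\|\le4B\|G\|^2/\xi$. The first term is then at most
$$12RB\sqrt{H\eta/\zeta}\,\|G\|=0.12\,\|G\|.$$
The second equals $\xi/8$. Including the estimation error, $\|\nabla F-\hat h\|\le\frac38\|G\|$.

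By Eqn. (14), each step increases $F$ by at least $\alpha\xi^2/8$. As $|F|\le3/2$, the method stops within $O(L_F/\xi^2)$ steps, which is polynomial. The sampling argument of Appendix C applies with $k=0$, the plain threshold, and $r_\tau+c\ell_\theta(x_\tau,a_\tau)$ in place of $r_\tau$. Eqn. (9) supplies the second moments. $\square$

**Target critic.** Fix an epoch with critic $q$ and ranking vector $u$, and let $\kappa=R/B$. At the current parameter, put
$$W=\mathbb E_\rho\mathrm{Var}_{\pi_\theta}(q),\qquad M=\mathbb E_{\mathcal D}\big[[q-\mathbb E_{\pi_\theta}q]_+^2\big].$$
Let $\hat h$ be the direction in Eqn. (5). Then $\mathbb E\|\hat h\|^2\le8W+M/2$. Lemma 2 with $m=\rho$ and $\eta=1/4$ gives
$$\langle\mathbb E\hat h,\kappa u-\theta\rangle\ge\frac\kappa4W+\frac{\kappa M-\Lambda\sqrt M}4-\frac{\Lambda^2}{2\kappa}\ge\frac\kappa4W+\frac\kappa8M-\frac{5\Lambda^2}{8\kappa}.$$
The projection is non-expansive and $\alpha=\kappa/16$. Expanding the square, the terms in $W$ cancel:
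$$\mathbb E\|\theta^+-\kappa u\|^2\le\|\theta-\kappa u\|^2-\frac{7\kappa^2}{512}M+\frac{5\Lambda^2}{64}.$$
Sum over the $N$ updates and use $R^2=\Lambda^2N$. The output of the epoch satisfies
$$\mathbb EM\le\frac{512}{7\kappa^2}\Big(\frac{4R^2}N+\frac{5\Lambda^2}{64}\Big)\le\frac{300B^2}N.\tag{16}$$

Let $\pi_k$ be the policy after $k$ epochs, with values $V_k,Q_k$, transition matrix $P_k$ and Bellman operator $\mathcal T_k$. Use a star for the corresponding objects of $\pi^*$. Put
$$e_k=\max_aQ_k(\cdot,a)-\mathbb E_{\pi_{k+1}}Q_k\ge0.$$
Then $\mathcal T_{k+1}V_k+e_k$ dominates both $V_k$ and $\mathcal T_*V_k$. The first fact gives $V_k-V_{k+1}\le(I-\gamma P_{k+1})^{-1}e_k$. Together with the second,
$$\begin{aligned}V_*-V_{k+1}&\le\gamma P_*(V_*-V_k)+e_k+\gamma P_{k+1}(V_k-V_{k+1})\\&\le\gamma P_*(V_*-V_k)+(I-\gamma P_{k+1})^{-1}e_k.\end{aligned}$$

Let $M_k$ be the quantity in Eqn. (16) for the epoch producing $\pi_{k+1}$. Under any state distribution reachable from $\nu$, the mean of $e_k$ is at most $\sqrt{CM_k}$. To see this, follow that distribution with the greedy action of $Q_k$ and apply coverage. Unrolling the recursion gives
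$$\mathrm{Sub}\le\gamma^K+H\sum_{j<K}\gamma^j\sqrt{CM_{K-1-j}}.$$
Jensen's inequality and Eqn. (16) finish the proof. $\square$

## Appendix E. Proof of Theorem 4

**Sufficiency.** Suppose $w=0$ on $[-1,0]$. After rescaling $w$ and $\lambda$, we may assume $0\le w(z)\le[z]_+$. For $\lambda\le1/4$, Lemma 2 gives, for every $\kappa>0$,
$$\frac d{dt}\,\frac12\|\theta-\kappa u\|^2\le-\lambda\kappa\,\mathbb E_{\mathcal D}[w(A_\theta)A_\theta]+\lambda\Lambda+\frac{\Lambda^2}{2\kappa}.$$
Integrate over $[0,T]$ and divide by $\lambda\kappa T$. Let $T\to\infty$ and then $\kappa\to\infty$. The time average of $\mathbb E_{\mathcal D}[w(A_\theta)A_\theta]$ tends to zero.

This expectation is at least $\mathcal D(a^*)\,w(\mathrm{Sub})\,\mathrm{Sub}$, where $a^*$ is optimal. Since $w$ is continuous and positive on $(0,1]$, the time average of $\mathrm{Sub}$ also tends to zero.

**Necessity.** Otherwise, $w(-y)\ne0$ for some $y\in(0,1)$. Fix $0<\Delta<\min\{y/2,1-y\}$. The features below have norm at most $3$. Normalizing them only rescales parameters, time and regularization coefficients.

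*Case $w(-y)>0$.* Let $\beta=y/4-\Delta/2>0$, and take this bandit.

| Action | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Feature $\phi$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(2,-\tfrac12)$ |
| Reward | $y$ | $y-\beta$ | $0$ | $y+\Delta$ |

The rewards equal $y-(\beta,y)^\top\phi$. Write $\theta=z-(t,t)$ and $\lambda=e^{-t}$. As $t\to\infty$, uniformly over bounded $z$,
$$\pi_\theta(0)\to1,\qquad e^t\pi_\theta(1)\to e^{z_1},\qquad e^t\pi_\theta(2)\to e^{z_2},\qquad e^t\pi_\theta(3)\to0.$$
Hence $e^t$ times the field in Eqn. (6) converges uniformly to
$$\big(b_1-\beta e^{z_1},\ b_2-ye^{z_2}\big),\tag{17}$$
where
$$b_1=\mathcal D(1)w(-\beta)+2\mathcal D(3)w(\Delta),\qquad b_2=\mathcal D(2)w(-y)-\tfrac12\mathcal D(3)w(\Delta).$$
Choose a fully supported $\mathcal D$ with $\mathcal D(3)/\mathcal D(2)$ and $\mathcal D(1)/\mathcal D(3)$ small enough that $b_1,b_2>0$.

The field (17) points strictly inward on the boundary of the unit square centered at its zero. For all small $\lambda$, so does the original field. The square is therefore invariant, and $\mathrm{Sub}\ge\Delta/2$ throughout it.

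*Case $w(-y)<0$.* Take three actions with features $\phi_0=(0,0)$, $\phi_1=(1,0)$, $\phi_2=(1,1)$ and rewards $y,0,y+\Delta$. On the region where $\theta^\top\phi_1\le-t$ and $\theta^\top\phi_2\le-t$, the field converges uniformly as $t\to\infty$ to
$$\lambda\big(\mathcal D(1)w(-y)\phi_1+\mathcal D(2)w(\Delta)\phi_2\big).$$
If $\mathcal D(2)/\mathcal D(1)$ is small, this vector has negative inner product with both $\phi_1$ and $\phi_2$. For each $\lambda>0$ and large $t$, the region is thus invariant, and $\mathrm{Sub}\ge\Delta/2$ on it.

**Standard regularizers.** Use the four-action bandit.

- The log-barrier corresponds to $w=1$ and uniform $\mathcal D$, which gives $b=(3/4,1/8)$.
- Weight decay $-\lambda\|\theta\|^2/2$ with $\lambda=e^{-t}/t$ gives the limit (17) with $b=(1,1)$.

In both cases the field is a gradient and points strictly inward. The maximum over the square is therefore interior, and it is a local maximum.

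For the ball of radius $\sqrt2\,t$, feasibility means $z_1+z_2\ge\|z\|^2/(2t)$. These sets increase to a dense subset of the half-plane $z_1+z_2\ge0$. Also, $e^t(J-y)\to-\beta e^{z_1}-ye^{z_2}$ uniformly on bounded sets. This limit has a unique maximizer $z^*$ on the half-plane. Maximizers of $J$ over feasible points within distance one of $z^*$ therefore converge to $z^*$. For large $t$, they are local maxima on the ball with $\mathrm{Sub}\ge\Delta/2$.

**Entropy alone.** On the same bandit, consider the points within distance one of $-(R/2,R/2)$. There the entropy-regularized gradient has norm $O(Re^{-R/2})$, and $\mathrm{Sub}\ge\Delta/2$ for large $R$. Leaving this set with bounded step sizes takes $e^{\Omega(R)}$ steps. In Theorem 3, $R=\Omega(1/\varepsilon)$. $\square$
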